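\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\smi}{\textsc{smi}}
\newcommand{\hr}{\textsc{hr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\bx}{\operatorname{Box}}

\title{Profile-based optimal stable matchings\\ in polynomial time and $O(n^{1+\eps})$ space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much memory is needed to find a fair stable matching in the Stable Marriage problem with Incomplete lists (\smi), where $n$ men and $n$ women have strict preferences. The standard algorithms for \emph{rank-maximal}, \emph{generous} and \emph{egalitarian} stable matchings build a flow network that can have $\Theta(n^2)$ vertices. Cooper and Manlove showed how to compress the capacities of this network. In this paper we show that the network need not be stored at all. For every fixed $\eps\in(0,1]$, given read-only access to the preference lists, each of these matchings can be found deterministically using $O(n^{1+\eps})$ bits of working space and $n^{O(1/\eps)}$ time. In the Hospitals/Residents problem with $k$ hospitals and $m$ acceptable pairs, the bounds are $O(k^{1+\eps}\log^2 m)$ bits and $m^{O(1/\eps)}$ time, so the space is only polylogarithmic in the number of residents. We also prove that deciding whether a pair belongs to some rank-maximal, or some generous, stable matching is P-complete. The reduction shows that for these two criteria the space exponent cannot be brought below $1$ in polynomial time, unless Boolean circuits of size $N$ can be evaluated in polynomial time and $N^{1-\Omega(1)}$ space.
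\end{abstract}

\section{Introduction}

\subsection{Background}

In the Stable Marriage problem with Incomplete lists (\smi), each of $n$ men and $n$ women strictly ranks some of the agents on the other side. The Hospitals/Residents problem (\hr) is the many-to-one version. We write $m$ for the number of acceptable pairs. Gale and Shapley \cite{GS62} proved that a stable matching always exists, but their algorithm returns the one that is best for one side and worst for the other.

Several criteria treat the two sides equally. An \emph{egalitarian} stable matching has the least possible sum of ranks. The \emph{profile} of a matching records, for each $i$, how many agents receive their $i$th choice. A \emph{rank-maximal} stable matching has the lexicographically largest profile, and a \emph{generous} one has the lexicographically smallest profile when it is read backwards.

All three are minimum weight stable matchings for suitable weights. Irving, Leather and Gusfield \cite{ILG87} solved the minimum weight problem by finding a minimum cut in a network whose vertices are the \emph{rotations} of the instance. Feder \cite{Fed92} gave faster algorithms, and modern maximum flow algorithms \cite{CKL22} may also be applied to the network. For the profile-based criteria the weights used are exponential in $n$. Cooper and Manlove \cite{CM19} replaced them by vectors of small integers, obtaining an $O(nm^2\log n)$ algorithm.

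\subsection{Motivation}

A central concern of Cooper and Manlove is whether the network fits in memory. Their vectors are sparse, and they report that compressing them saves a factor of about $10$ on random instances with $n=1000$. However, an instance can have $\Theta(n^2)$ rotations \cite{GI89}. In the worst case, therefore, a method that stores even one bit per rotation uses quadratic space.

Finding an arbitrary stable matching takes much less. If the preference lists are held in read-only storage, the Gale--Shapley algorithm needs a constant number of pointers per agent, or $O(n\log n)$ bits. This is also the size of the output. An optimal stable matching can be found in the same space by trying all matchings, but that takes exponential time. We ask whether a polynomial-time algorithm needs substantially more memory to find a fair stable matching than to find an arbitrary one.

\subsection{Contribution}

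We show that a factor of $n^\eps$ is enough. All of our algorithms are deterministic and exact, and the input is read-only. Fix $\eps\in(0,1]$.

\begin{enumerate}
\item In \smi, a rank-maximal, generous or egalitarian stable matching can be found in $n^{O(1/\eps)}$ time using $O(n^{1+\eps})$ bits. If $n^{O(\log n)}$ time is allowed then $O(n\log^2 n)$ bits suffice (Corollaries \ref{cor:rm} and \ref{cor:gen}).
\item In \hr\ with $k$ hospitals, these matchings can be found in $m^{O(1/\eps)}$ time using $O(k^{1+\eps}\log^2 m)$ bits. When there are few hospitals this is far less than one bit per resident. A similar bound holds for arbitrary integer weights given in binary (Theorem \ref{thm:binary}).
\item Deciding whether a pair belongs to some rank-maximal, or some generous, stable matching is P-complete (Theorem \ref{thm:pcomplete}). A polynomial-time algorithm finding either type of matching with $O(n^{1-\gamma})$ bits, for a constant $\gamma\in(0,1)$, would evaluate every Boolean circuit of size $N$ in polynomial time and $O(N^{1-\gamma})$ space (Theorem \ref{thm:lower}).
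\end{enumerate}

To our knowledge, no polynomial-time algorithm with worst-case space $n^{2-\Omega(1)}$ was known for any of the three criteria. With complete lists, our bound is close to the square root of the input size. The constant hidden in the exponent $O(1/\eps)$ is large, so these are results about what is possible in polynomial time, and we do not propose the algorithm for practical use.

The main idea is to describe a stable matching by one cutoff per hospital, and to optimise over the leading digits of all the cutoffs at once, in base about $k^\eps$. The best weight attainable with given leading digits is a submodular function on a ground set of only about $k^{1+\eps}$ elements. Its values are recomputed recursively whenever they are needed.

\subsection{Structure of the paper}

Section \ref{sec:prelim} defines the problems and the lattice of cutoffs. Section \ref{sec:sfm} develops the minimisation subroutine used at each level of the recursion. Section \ref{sec:rm} presents the recursion and applies it to rank-maximal stable matchings, and Section \ref{sec:gen} treats the other criteria. The hardness results are in Section \ref{sec:hard}, and open problems follow in Section \ref{sec:conc}.

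\subsection{Related work}

Minimum weight stable matchings continue to be used as a subroutine for new objectives, for example by Cs\'aji and Sun \cite{CS26}. The description of stable matchings by a lattice of cutoffs is known; see Azevedo and Leshno \cite{AL16}. Running deferred acceptance from an arbitrary starting vector appears in the work of Garg \cite{Gar20}. Section \ref{sec:cutoffs} gives short proofs of the versions of these facts that we need.

The subroutine of Section \ref{sec:sfm} draws on several ideas from submodular minimisation. Iwata, Fleischer and Fujishige \cite{IFF01} maintain a ring family containing every minimiser. Dadush, V\'egh and Zambelli \cite{DVZ18} use such a family to turn an approximate algorithm into an exact one. These algorithms store the family explicitly, whereas we recover it from an ordering, using an error-tolerant form of a procedure of Bixby, Cunningham and Topkis \cite{BCT85}. Our approximate algorithm is the usual subgradient method for the Lov\'asz extension \cite{Edm70,Lov83,HK12}, combined with Schrijver's extension of a function from a ring family to all sets \cite{Sch00}. Applied directly to the rotations, this subroutine would still need quadratic space. The saving comes from Section \ref{sec:rm}.

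That section uses Topkis's observation \cite{Top78} that partial minimisation preserves submodularity. Shallow recursion with recomputation has been used to save space in planar reachability \cite{INPVW13} and in convex optimisation \cite{BZJ23}. Ajanthan, Hartley and Salzmann \cite{AHS16} reduce the memory of flow computations for multi-label submodular problems, but still store data for every label.

Finding an arbitrary stable matching is equivalent to evaluating comparator circuits \cite{Sub94,CFL14}, a problem that is not known to be P-complete. Maximum flow with exponentially large capacities is P-complete \cite{GSS82}, and our reduction is in the same spirit as that result.

\section{Preliminary definitions and results}
\label{sec:prelim}

\subsection{Formal definition of SMI and HR}

An instance of \hr\ has a set of residents and hospitals $h_1,\dots,h_k$, where $h_j$ has a \emph{capacity} $c_j$ with $1\le c_j\le m$. Each agent has a non-empty, strictly ordered list of agents on the other side. A resident $r$ lists a hospital $h$ exactly when $h$ lists $r$, and then $(r,h)$ is \emph{acceptable}. Let $\ell_j$ be the length of $h_j$'s list, and let $\ell$ be the length of the longest list of any agent. Thus $k,\ell\le m$, and we assume $m\ge2$.

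A \emph{matching} $M$ is a set of acceptable pairs that contains each resident at most once and each $h_j$ at most $c_j$ times. Hospital $h_j$ is \emph{full} if it appears $c_j$ times. An acceptable pair $(r,h)\notin M$ \emph{blocks} $M$ if $r$ is unassigned or prefers $h$ to her hospital, and $h$ is not full or prefers $r$ to one of its residents. A matching is \emph{stable} if no pair blocks it. We regard \smi\ as the case where the women are hospitals of capacity $1$, so that $k,\ell\le n$ and $m\le n^2$.

\subsection{Optimality and working space}

Let $\operatorname{rank}(a,a')$ be the position of $a'$ in the list of $a$. The \emph{profile} of $M$ is $p(M)=\langle p_1,\dots,p_\ell\rangle$, where
\[
p_i=|\{(r,h)\in M:\operatorname{rank}(r,h)=i\}|+|\{(r,h)\in M:\operatorname{rank}(h,r)=i\}|.
\]
Among the stable matchings, $M$ is \emph{rank-maximal} if $\langle p_1,\dots,p_\ell\rangle$ is lexicographically maximum, \emph{generous} if $\langle p_\ell,\dots,p_1\rangle$ is lexicographically minimum, and \emph{egalitarian} if $\sum_i ip_i$ is minimum.

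We use the standard model of space-bounded computation: a Turing machine with a read-only input tape and a write-only output tape. \emph{Space} is the number of bits used on the work tapes.

A \emph{vector weight function} $w$ gives each acceptable pair an integer vector. The vectors have a common length $m^{O(1)}$, their entries have absolute value $m^{O(1)}$, and any one entry can be computed from the input in $O(\log m)$ space and $m^{O(1)}$ time. We put $w(M)=\sum_{e\in M}w(e)$ and compare weights lexicographically.

\subsection{The lattice of cutoffs}
\label{sec:cutoffs}

A \emph{cutoff vector} is an integer vector $x$ with $0\le x_j\le\ell_j$ for $1\le j\le k$. We order these vectors componentwise, and write $x\vee y$ and $x\wedge y$ for the componentwise maximum and minimum.

Under $x$, hospital $h_j$ makes an offer to the first $x_j$ residents on its list, and each resident who has an offer takes her best one. Let $M(x)$ be the resulting set of pairs, which may violate capacities, and let $M_j(x)$ be the set of residents who take $h_j$. Raising a cutoff only adds offers. Hence, whenever $x\le y$,
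\begin{equation}\label{eq:mono}
|M(x)|\le|M(y)|,\qquad\text{and}\qquad M_j(y)\subseteq M_j(x)\ \text{ for each $j$ with } x_j=y_j .
\end{equation}
Call $x$ \emph{clearing} if, for every $j$, we have $|M_j(x)|\le c_j$, with equality whenever $x_j<\ell_j$. Let $\cL$ be the set of clearing vectors.

\begin{lemma}\label{lem:cutoffs}
The stable matchings are exactly the sets $M(x)$ with $x\in\cL$.
\end{lemma}
\begin{proof}
Let $x\in\cL$, so that $M(x)$ is a matching. Suppose that $(r,h_j)$ is acceptable and that $r$ is unassigned or prefers $h_j$ to her hospital. Then $r$ has no offer from $h_j$. So $x_j<\ell_j$, and $h_j$ is full with residents whom it prefers to $r$. Hence $M(x)$ is stable.

Conversely, let $M$ be stable. Let $x_j$ be the rank of the worst resident of $h_j$ if $h_j$ is full, and let $x_j=\ell_j$ otherwise. Every assigned resident has an offer from her hospital in $M$. A better offer, or any offer to an unassigned resident, would give a pair blocking $M$. So $M=M(x)$, and $x$ is clearing.
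\end{proof}

In particular $\cL$ is non-empty. For a cutoff vector $a$, define $\textsc{Raise}(a)$ as follows. Start with $x=a$. While some $j$ has $|M_j(x)|<c_j$ and $x_j<\ell_j$, increase $x_j$ by $1$. Then return $x$.

\begin{lemma}\label{lem:raise}
Let $y\in\cL$ with $y\ge a$, and let $x=\textsc{Raise}(a)$. Then $x\le y$, $x\in\cL$, and $|M_j(x)|=|M_j(y)|$ for all $j$.
\end{lemma}
\begin{proof}
Suppose that $x\le y$ at some point of the procedure. If $x_j=y_j<\ell_j$ then \eqref{eq:mono} gives $|M_j(x)|\ge|M_j(y)|=c_j$. So no coordinate with $x_j=y_j$ is increased, and $x\le y$ throughout.

At termination, each $j$ has $|M_j(x)|\ge c_j$ or $x_j=\ell_j=y_j$. In both cases $|M_j(x)|\ge|M_j(y)|$. Since $|M(x)|\le|M(y)|$, equality holds for every $j$. Thus $x$ respects the capacities, and the termination condition shows that it is clearing.
\end{proof}

A \emph{box query} specifies integer vectors $0\le a\le a'$ and asks for the least $x\in\cL$ with $a\le x\le a'$, or for a report that there is none. By Lemma \ref{lem:raise}, such an $x$ exists precisely when $a$ is a cutoff vector and $\textsc{Raise}(a)$ is clearing and at most $a'$. In that case $x=\textsc{Raise}(a)$. Given any cutoff vector $x$, we can run through the pairs of $M(x)$ using $O(\log m)$ further bits, by scanning the lists. So a box query takes $m^{O(1)}$ time and $O(k\log m)$ space.

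\begin{lemma}\label{lem:lattice}
If $x,y\in\cL$ then $x\vee y$ and $x\wedge y$ are in $\cL$. Moreover, for any weights $w$ on the acceptable pairs,
\[
w(M(x\vee y))+w(M(x\wedge y))=w(M(x))+w(M(y)).
\]
\end{lemma}
\begin{proof}
Lemma \ref{lem:raise} with $a=0$ gives $|M_j(x)|=|M_j(y)|$ for all $j$. Consider any $j$, and suppose by symmetry that $x_j\ge y_j$. By \eqref{eq:mono},
\[
M_j(x\vee y)\subseteq M_j(x)\qquad\text{and}\qquad M_j(x\wedge y)\supseteq M_j(y).
\]
A strict inclusion for any $j$ would contradict $|M(x\vee y)|\ge|M(x)|\ge|M(x\wedge y)|$. So $h_j$ has the same cutoff and the same residents under $x\vee y$ as under $x$, and likewise under $x\wedge y$ as under $y$. Both claims follow.
\end{proof}

\section{Finding a minimiser using ordered partitions}
\label{sec:sfm}

This section describes the subroutine that we run at each level of the recursion. We will be able to compare values of the function being minimised, but not to store many of them.

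\subsection{Ring families and valid partitions}

Let $V$ be a set of $q\ge2$ elements, including two distinguished elements $s$ and $t$. By a \emph{ring family} we mean a non-empty family $\cR$ of subsets of $V$, closed under union and intersection, whose members all contain $s$ and omit $t$. Let $g:\cR\to\mathbb R$ be \emph{submodular}, that is, $g(S\cup T)+g(S\cap T)\le g(S)+g(T)$. We allow two kinds of query.
\begin{itemize}
\item[(Q1)] Given $u\in V$, return the least member $R(u)$ of $\cR$ containing $u$, or report that there is none.
\item[(Q2)] Given $S_1,\dots,S_4\in\cR$ and integers $\alpha,\beta$ of absolute value at most $8q^9$, return the sign of
\[
\alpha\bigl(g(S_1)-g(S_2)\bigr)-\beta\bigl(g(S_3)-g(S_4)\bigr).
\]
\end{itemize}
We call (Q2) a \emph{sign query}. Note that (Q1) decides membership: $S\in\cR$ if and only if $s\in S$ and, for every $u\in S$, the set $R(u)$ exists and is contained in $S$.

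The \emph{excess} of $S\in\cR$ is $\ex(S)=g(S)-\min g$. It is used only in the analysis. Since the excess is non-negative and submodular,
\begin{equation}\label{eq:excess}
\ex(S\cup T)\le\ex(S)+\ex(T)\qquad\text{and}\qquad \ex(S\cap T)\le\ex(S)+\ex(T).
\end{equation}

Let $P=(B_1,\dots,B_r)$ be an ordered partition of $V$ into non-empty \emph{blocks}. Its \emph{prefixes} are the sets $C_i=B_1\cup\dots\cup B_i$ with $1\le i<r$.

\begin{definition}
The partition $P$ is \emph{valid} if $r\ge2$, every prefix is in $\cR$, and every minimiser of $g$ is a union of blocks. For valid $P$, let
\[
E(P)=\max_i\ex(C_i)\qquad\text{and}\qquad\delta(P)=\max_i g(C_i)-\min_i g(C_i).
\]
\end{definition}

In a valid partition $s\in B_1$ and $t\in B_r$, so every minimiser $Y$ satisfies $C_1\subseteq Y\subseteq C_{r-1}$.

To \emph{split} an ordered partition by a set $T$, replace each block $B$ by $B\cap T$ followed by $B\setminus T$, and discard empty blocks.

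\begin{lemma}\label{lem:split}
Let $P$ be obtained from the one-block partition $(V)$ by splitting by $T_1,\dots,T_z\in\cR$ in turn, where $z\ge1$. Then each $T_i$ is a union of blocks of $P$. Each prefix of $P$ is in $\cR$ and has excess at most $\sum_i\ex(T_i)$.
\end{lemma}
\begin{proof}
The first claim is immediate. For the second we use induction on $z$. Let $P_0$ be obtained from $(V)$ using only $T_2,\dots,T_z$. Then $P$ consists of the restriction of $P_0$ to $T_1$, followed by its restriction to $V\setminus T_1$. So a prefix of $P$ is either $T_1$, or is $T_1\cap C$ or $T_1\cup C$ for a prefix $C$ of $P_0$. Now apply \eqref{eq:excess}.
\end{proof}

Every member of $\cR$ is a union of sets $R(u)$. Splitting $(V)$ by all of these sets therefore gives a valid partition from which to start. The next lemma shows that $\delta(P)$, to which we have access through sign queries, is a good estimate of $E(P)$.

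\begin{lemma}\label{lem:spread}
If $P$ is valid then $\delta(P)\le E(P)\le q\,\delta(P)$.
\end{lemma}
\begin{proof}
The first inequality is clear. Let $Y$ be a minimiser and let $2\le i<r$. If $B_i$ is disjoint from $Y$ then $Y\cap C_i=Y\cap C_{i-1}$. Otherwise $B_i\subseteq Y$, and submodularity applied to $Y\cap C_i$ and $C_{i-1}$ gives
\[
g(Y\cap C_i)-g(Y\cap C_{i-1})\ge g(C_i)-g(C_{i-1})\ge-\delta(P).
\]
Summing over $i$ gives $g(Y)\ge g(C_1)-(r-2)\delta(P)$. Hence $E(P)\le(r-1)\delta(P)$.
\end{proof}

\subsection{Improving a valid partition}

Fix a valid partition $P$ with $\delta=\delta(P)>0$. We first use $P$ to define a smaller ring family, which keeps all of the minimisers and on which $g$ varies by at most $q^3\delta$.

For $u\in B_i$ with $i<r$, compute a set $D(u)$ as follows. Start with $S=C_i$. For $j=i-1,i-2,\dots,2$, remove $B_j$ from $S$ if
\[
S\setminus B_j\in\cR\qquad\text{and}\qquad g(S\setminus B_j)-g(S)\le q\delta .
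\]
Let $D(u)$ be the final set $S$, and define
\[
\cS=\{S\subseteq C_{r-1}: s\in S\text{, and }D(u)\subseteq S\text{ for all }u\in S\}.
\]

\begin{lemma}\label{lem:peel}
The family $\cS$ is a ring family with $C_{r-1}\in\cS\subseteq\cR$. Every member of $\cS$ has excess at most $q^3\delta$, and every minimiser of $g$ belongs to $\cS$.
\end{lemma}
\begin{proof}
By its definition, $\cS$ contains $C_{r-1}$ and is closed under union and intersection. Each $D(u)$ contains $u$ and lies in $\cR$. By Lemma \ref{lem:spread} its computation starts from a set of excess at most $q\delta$. There are fewer than $q$ removals, each adding at most $q\delta$, so $\ex(D(u))\le q^2\delta$. Any $S\in\cS$ equals $\bigcup_{u\in S}D(u)$. Hence $S\in\cR$, and $\ex(S)\le q^3\delta$ by \eqref{eq:excess}.

Now let $Y$ be a minimiser and let $u\in Y\cap B_i$, so that $B_i\subseteq Y$. We claim that the computation of $D(u)$ removes each block $B_j$, $2\le j<i$, that is disjoint from $Y$. Assume this for the indices already considered. When $j$ is reached we then have $C_j\subseteq S\subseteq C_j\cup Y$. If $B_j$ is disjoint from $Y$, it follows that
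\[
S\setminus B_j=S\cap(Y\cup C_{j-1})\in\cR .
\]
By \eqref{eq:excess}, this set has excess at most $\ex(S)+\ex(C_{j-1})\le\ex(S)+q\delta$. So $B_j$ is removed, as claimed. As $B_1\subseteq Y$, we obtain $D(u)\subseteq Y$. Therefore $Y\in\cS$.
\end{proof}

We never store all of the sets $D(u)$, since that would take $q^2$ bits. For $X\subseteq C_{r-1}$, let $\cl(X)$ be the least member of $\cS$ containing $X$. To find it, start from $X\cup\{s\}$ and keep adding $D(u)$ for elements $u$ of the current set, recomputing $D(u)$ each time. This takes $q^{O(1)}$ steps and $O(q)$ bits in addition to $P$.

For distinct $u,v\in V$, let $\cS_{uv}=\{S\in\cS:u\in S,\ v\notin S\}$. This family is non-empty exactly when $u\in C_{r-1}$ and $v\notin\cl(\{u\})$. Because $g$ has small range on $\cS$, it can be approximately minimised there using small integers. Put $\eta=\delta/(2q^4)$.

\begin{lemma}\label{lem:approx}
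If $\cS_{uv}\neq\emptyset$, then a set $T_{uv}\in\cS_{uv}$ with $g(T_{uv})\le\min_{S\in\cS_{uv}}g(S)+\eta$ can be found using $q^{O(1)}$ steps and queries, and $O(q\log q)$ space.
\end{lemma}
\begin{proof}
Let $U=\{a\in C_{r-1}:v\notin\cl(\{a\})\}$. For $X\subseteq U$ put
\[
\overline X=\cl(X\cup\{u\})\qquad\text{and}\qquad F(X)=g(\overline X)+q^3\delta\,|\overline X\setminus X| .
\]
The set $\overline X$ is the union of the sets $\cl(\{a\})$ with $a\in X\cup\{u\}$, so $\overline X\in\cS_{uv}$. Every $S\in\cS_{uv}$ is a subset of $U$ with $\overline S=S$. Therefore $\min F$ is the minimum of $g$ on $\cS_{uv}$. Since $g(\overline X)\le F(X)$, it suffices to minimise $F$ to within $\eta$.

By Lemma \ref{lem:peel}, the submodular function $G(S)=g(S)+q^3\delta|S|$ is non-decreasing on $\cS$. We have $\overline{X\cup X'}=\overline X\cup\overline{X'}$ and $\overline{X\cap X'}\subseteq\overline X\cap\overline{X'}$. It follows that $F(X)=G(\overline X)-q^3\delta|X|$ is submodular on the subsets of $U$. As $|U|<q$, any two values of $F$ differ by at most $q^4\delta$.

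Put $\theta=\delta/(4q^5)$ and $K=16q^{18}$. We keep a vector $y\in\{0,\dots,K\}^U$, initially zero, and repeat the following $K$ times.
\begin{enumerate}
\item List $U$ as $a_1,\dots,a_z$ in non-increasing order of $y$, and let $X_i=\{a_1,\dots,a_i\}$ for $0\le i\le z$.
\item Writing $\lambda_{a_i}=F(X_i)-F(X_{i-1})$, compute the integers $\hat\lambda_a=\lfloor\lambda_a/\theta\rfloor$ for $a\in U$.
\item Replace each $y_a$ by the point of $[0,K]$ nearest to $y_a-\hat\lambda_a$.
\end{enumerate}
We remember a set $X$ with the least value of $F$ among all sets $X_i$ seen, and return $\overline X$.

Let $\Delta=F(X)-\min F$. Let $X^*$ minimise $F$, and let $y^*$ equal $K$ on $X^*$ and $0$ elsewhere. Consider any iteration. With the conventions $y_{a_0}=K$ and $y_{a_{z+1}}=0$,
\[
\lambda\cdot y=\sum_{i=0}^{z}(y_{a_i}-y_{a_{i+1}})\bigl(F(X_i)-F(\emptyset)\bigr)\ge K\bigl(F(X)-F(\emptyset)\bigr).
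\]
For $a_i\in X^*$, submodularity gives $\lambda_{a_i}\le F(X^*\cap X_i)-F(X^*\cap X_{i-1})$. Summing, we get $\lambda\cdot y^*\le K(F(X^*)-F(\emptyset))$. Thus $\lambda\cdot(y-y^*)\ge K\Delta$, and so $\hat\lambda\cdot(y-y^*)\ge K(\Delta/\theta-q)$.

Each $|\hat\lambda_a|$ is at most $4q^9=\sqrt K$, and moving to the nearest point of $[0,K]$ does not increase the distance to $y^*_a$. The new vector $y'$ therefore satisfies
\[
\|y'-y^*\|_2^2\le\|y-y^*\|_2^2-2K(\Delta/\theta-q)+qK .
\]
Initially $\|y-y^*\|_2^2\le qK^2$. Summing over the $K$ iterations gives $0\le2qK^2-2K^2(\Delta/\theta-q)$. Hence $\Delta\le2q\theta=\eta$.

It remains to check the resources. We represent $\delta$ by two prefixes $C,C'$ with $\delta=g(C)-g(C')$. A difference of two values of $F$ has the form $g(S_1)-g(S_2)+\kappa q^3\delta$, with $\kappa$ an integer and $|\kappa|\le q$. Comparing it with $j\theta$, where $|j|\le4q^9$, is the sign query with $\alpha=4q^5$ and $\beta=j-4q^8\kappa$. Such comparisons suffice to compute $\hat\lambda$ and to maintain $X$. We store $y$, $\hat\lambda$, the order of $U$, and a constant number of sets and counters.
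\end{proof}

One \emph{round} now proceeds as follows. Compute $T_{st}$, and start a new partition $P'=(V)$. For each ordered pair $(u,v)$ with $\cS_{uv}\neq\emptyset$, including $(s,t)$, compute $T_{uv}$. Split $P'$ by $T_{uv}$ if $g(T_{uv})\le g(T_{st})+\eta$.

\begin{lemma}\label{lem:round}
The resulting partition $P'$ is valid, and $E(P')<E(P)/q^2$.
\end{lemma}
\begin{proof}
Since $\cS_{st}=\cS$ contains the minimisers, $\ex(T_{st})\le\eta$. So each set used for splitting has excess at most $2\eta$. There is at least one such set, and there are fewer than $q^2$. By Lemma \ref{lem:split}, every prefix of $P'$ is in $\cR$ and has excess less than $2q^2\eta=\delta/q^2\le E(P)/q^2$.

Let $Y$ be a minimiser, and let $u\in Y$ and $v\notin Y$. Then $Y\in\cS_{uv}$, so $g(T_{uv})\le g(Y)+\eta\le g(T_{st})+\eta$. Hence $T_{uv}$ is used, and it places $u$ and $v$ in different blocks. It follows that $Y$ is a union of blocks of $P'$.
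\end{proof}

Finally, we bound the number of rounds independently of the values of $g$.

\begin{lemma}\label{lem:sfm}
A minimiser of $g$ on $\cR$ can be found using $q^{O(1)}$ steps and queries of types (Q1) and (Q2). The space used is $O(q\log q)$, excluding that needed to answer the queries.
\end{lemma}
\begin{proof}
Start from the valid partition given by the sets $R(u)$, and perform rounds until $\delta(P)=0$. Then $C_1$ is a minimiser, by Lemma \ref{lem:spread}. Only two partitions are stored at any time.

For $u,v\in V$, let $\mu(u,v)$ be the least excess of a member of $\cR$ that contains $u$ and omits $v$, when there is one, and let $S_{uv}$ attain it. These numbers do not change during the algorithm. Suppose that a round starts from $P$, and let $C$ be a prefix with $\ex(C)=E(P)>0$. Then $\mu(u,v)\le E(P)$ for all $u\in C$ and $v\notin C$. Also
\[
C=\bigcup_{u\in C}\ \bigcap_{v\notin C}S_{uv},
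\]
so \eqref{eq:excess} gives $E(P)\le\sum_{u\in C,\,v\notin C}\mu(u,v)$. Hence some $\mu(u,v)$ lies in the interval $[E(P)/q^2,E(P)]$. By Lemma \ref{lem:round}, the intervals for different rounds are disjoint. There are therefore at most $q^2$ rounds.
\end{proof}

\section{Finding a rank-maximal stable matching using $O(n^{1+\eps})$ space}
\label{sec:rm}

\subsection{Strategy}

A cutoff vector $x$ can be encoded as the set of pairs $(j,z)$ with $1\le z\le x_j$. This turns $\cL$ into a ring family, but its ground set has about $m$ elements, which is too many for us to apply Lemma \ref{lem:sfm} directly. Instead we fix a base $b\ge2$ and proceed as follows.

\begin{enumerate}
\item Divide the current range of every cutoff into $b$ equal intervals.
\item Encode a choice of one interval per hospital as a subset of a ground set of size about $kb$. Its value is the least weight of a clearing vector lying in the chosen intervals.
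\item Minimise this value using Lemma \ref{lem:sfm}. Whenever a value is needed, find a clearing vector attaining it by a recursive call, and then release the memory used by that call.
\item Recurse once more on the best choice of intervals.
\end{enumerate}

All $k$ ranges shrink together, so the depth of the recursion is about $\log_b\ell$. In \smi\ with $b$ about $n^\eps$, this is a constant.

\subsection{Boxes and thresholds}

The recursion uses only the lattice structure. In this subsection, let $\cL$ be any non-empty subset of $\{0,\dots,\ell\}^k$ that is closed under $\vee$ and $\wedge$, where $k,\ell\ge1$. Let $f:\cL\to\mathbb R$ be submodular, meaning that $f(x\vee y)+f(x\wedge y)\le f(x)+f(y)$. Put $q=k(b-1)+2$. Box queries are defined as in Section \ref{sec:cutoffs}. A sign query for $f$ is defined as in (Q2), with four elements of $\cL$ in place of the four sets.

For a non-negative integer vector $a$ and an integer $i\ge0$, define
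\[
\bx(a,i)=\{x\in\cL:a_j\le x_j<a_j+b^i\text{ for all }j\}.
\]
This set is closed under $\vee$ and $\wedge$. Suppose that it is non-empty and that $i\ge1$. Let $V$ consist of $s$, $t$ and the \emph{thresholds} $(j,z)$ with $1\le j\le k$ and $1\le z<b$, so that $|V|=q$. For $x\in\bx(a,i)$, let
\[
\sigma(x)=\{s\}\cup\{(j,z)\in V:x_j\ge a_j+zb^{i-1}\}.
\]
Define
\[
\cR=\{\sigma(x):x\in\bx(a,i)\}\qquad\text{and}\qquad g(S)=\min\{f(x):x\in\bx(a,i),\ \sigma(x)=S\}.
\]
For $S\in\cR$, let $a^S$ be the vector with $a^S_j=a_j+b^{i-1}|\{z:(j,z)\in S\}|$.

\begin{lemma}\label{lem:coarse}
The family $\cR$ is a ring family and $g$ is submodular. For each $S\in\cR$, the set $\bx(a^S,i-1)$ is non-empty and $g(S)$ is the minimum of $f$ on it.
\end{lemma}
\begin{proof}
Let $S,T\in\cR$, and let $x$ and $y$ attain $g(S)$ and $g(T)$. The vectors $x\vee y$ and $x\wedge y$ lie in $\bx(a,i)$, and we have $\sigma(x\vee y)=S\cup T$ and $\sigma(x\wedge y)=S\cap T$. So both of these sets are in $\cR$, and
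\[
g(S\cup T)+g(S\cap T)\le f(x\vee y)+f(x\wedge y)\le f(x)+f(y)=g(S)+g(T).
\]
For the last claim, the number of thresholds $(j,z)$ in $\sigma(x)$ with a given $j$ is $\lfloor(x_j-a_j)/b^{i-1}\rfloor$, and these $k$ numbers determine $\sigma(x)$. Hence the vectors $x\in\bx(a,i)$ with $\sigma(x)=S$ are exactly those of $\bx(a^S,i-1)$.
\end{proof}

This gives a trade-off between time and space for any such lattice.

\begin{theorem}\label{thm:lattice}
Let $\cL\subseteq\{0,\dots,\ell\}^k$ and $f$ be as above, let $b\ge2$ be an integer, and put $d=\lceil\log_b(\ell+1)\rceil$. A minimiser of $f$ can be found using $(kb)^{O(d)}$ steps, box queries and sign queries. Excluding the space needed to answer the queries, the space used is
\[
O\bigl(dk\,(b\log(kb)+\log(\ell+1))\bigr).
\]
\end{theorem}
\begin{proof}
We define a procedure $\textsc{Solve}(a,i)$, which is called only when $\bx(a,i)$ is non-empty and returns a minimiser of $f$ on that set. Since $\bx(0,d)=\cL$, the answer is $\textsc{Solve}(0,d)$.

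If $i=0$ then $\bx(a,i)=\{a\}$, and we return $a$. Otherwise we run the algorithm of Lemma \ref{lem:sfm} on $\cR$ and $g$, answering its queries as follows.
\begin{itemize}
\item[(Q1)] The set $R(t)$ does not exist, and $R(s)=\sigma(x)$ for the least $x\in\bx(a,i)$. For a threshold $u=(j,z)$, we have $R(u)=\sigma(x)$ for the least $x\in\bx(a,i)$ with $x_j\ge a_j+zb^{i-1}$, and $R(u)$ does not exist if there is no such $x$. This takes at most one box query.
\item[(Q2)] Given $S_1,\dots,S_4$, call $\textsc{Solve}(a^{S_1},i-1),\dots,\textsc{Solve}(a^{S_4},i-1)$ one after another, keeping only the vectors returned. By Lemma \ref{lem:coarse} and induction, their values under $f$ are $g(S_1),\dots,g(S_4)$. One sign query for $f$ then gives the answer.
\end{itemize}
When a minimiser $S$ of $g$ has been found, we return $\textsc{Solve}(a^S,i-1)$. This is correct because $\min g$ is the minimum of $f$ on $\bx(a,i)$.

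Each call makes $q^{O(1)}$ recursive calls, so there are $(kb)^{O(d)}$ calls in all. The other work in each call is polynomial in $k$, $b$ and $d$. At most $d+1$ calls are active at once. Each active call holds the $O(q\log q)$ bits of Lemma \ref{lem:sfm}, together with a constant number of vectors of length $k$ whose entries are at most $b^d\le b(\ell+1)$. The space bound follows.
\end{proof}

\subsection{Rank-maximal stable matchings}

We now apply Theorem \ref{thm:lattice} to the lattice of clearing vectors. As in the work of Cooper and Manlove \cite{CM19}, exponential weights appear in the analysis but are never computed.

\begin{theorem}\label{thm:main}
Fix $\eps\in(0,1]$. Given an instance of \hr\ with $k$ hospitals and $m$ acceptable pairs, and a vector weight function $w$, a stable matching of lexicographically minimum weight can be found
\begin{enumerate}
\item[(i)] in $m^{O(1/\eps)}$ time and $O(k^{1+\eps}\log^2m)$ space; or
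\item[(ii)] in $m^{O(\log(2k))}$ time and $O(k\log^2m)$ space.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $b=\max\{2,\lceil k^\eps\rceil\}$ for (i), and $b=2$ for (ii). In both cases $b\le m$, so $q=m^{O(1)}$.

For a number $\Lambda>1$, give each pair $e$ the real weight $\sum_i w_i(e)\Lambda^{-i}$, where $w_i(e)$ is the $i$th entry of $w(e)$. Let $f(x)$ be the total real weight of $M(x)$. By Lemma \ref{lem:lattice}, the set $\cL$ of clearing vectors and the function $f$ satisfy the hypotheses of Theorem \ref{thm:lattice}. There are finitely many integer vectors of the form
\begin{equation}\label{eq:test}
\alpha\bigl(w(M(x^1))-w(M(x^2))\bigr)-\beta\bigl(w(M(x^3))-w(M(x^4))\bigr)
\end{equation}
with $x^1,\dots,x^4\in\cL$ and $|\alpha|,|\beta|\le8q^9$. So, for $\Lambda$ large enough, the answer to every sign query is the sign of the first non-zero entry of \eqref{eq:test}, or zero if there is none. Fix such a $\Lambda$. Taking $\alpha=1$ and $\beta=0$ shows that a minimiser $x$ of $f$ minimises $w(M(x))$ lexicographically. By Lemma \ref{lem:cutoffs}, $M(x)$ is then the required matching, and we write its pairs to the output one at a time.

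To answer a sign query, we compute the entries of \eqref{eq:test} in order until one is non-zero. Each entry has absolute value $m^{O(1)}$ and is found by running through the pairs of the four matchings. This takes $m^{O(1)}$ time and $O(\log m)$ additional space. A box query takes $m^{O(1)}$ time and $O(k\log m)$ space, as shown in Section \ref{sec:cutoffs}.

Each of $d$, $\log(kb)$ and $\log(\ell+1)$ is $O(\log m)$. The total space is therefore $O(kb\log^2m)$, which gives both space bounds. In case (i) we have $k\le b^{1/\eps}$, and so
\[
(kb)^d\le(b^d)^{1+1/\eps}\le\bigl(b(\ell+1)\bigr)^{1+1/\eps}=m^{O(1/\eps)} .
\]
In case (ii), $(kb)^d=(2k)^{O(\log m)}=m^{O(\log(2k))}$.
\end{proof}

Let $\mathbf 1_i$ denote the $i$th unit vector of length $\ell$.

\begin{corollary}\label{cor:rm}
In \hr, a rank-maximal stable matching can be found within either pair of bounds in Theorem \ref{thm:main}. In \smi, for every fixed $\eps\in(0,1]$, one can be found in $n^{O(1/\eps)}$ time and $O(n^{1+\eps})$ space, or in $n^{O(\log n)}$ time and $O(n\log^2n)$ space.
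\end{corollary}
\begin{proof}
Take $w(r,h)=-\mathbf 1_{\operatorname{rank}(r,h)}-\mathbf 1_{\operatorname{rank}(h,r)}$. This is a vector weight function, and $w(M)=-p(M)$. In \smi\ we have $k\le n$ and $m\le n^2$, and using $\eps/2$ in place of $\eps$ in (i) absorbs the factor $\log^2m$.
\end{proof}

In applications of \hr, the profile often counts only the ranks that residents give to hospitals. This case is obtained by dropping the second term of $w$.

\section{Generous and minimum weight stable matchings}
\label{sec:gen}

The other two criteria require only a change of weights.

\begin{corollary}\label{cor:gen}
The bounds of Corollary \ref{cor:rm} also hold for finding a generous stable matching, and for finding an egalitarian stable matching.
\end{corollary}
\begin{proof}
In the generous case take $w(r,h)=\mathbf 1_{\ell+1-\operatorname{rank}(r,h)}+\mathbf 1_{\ell+1-\operatorname{rank}(h,r)}$, so that $w(M)=\langle p_\ell,\dots,p_1\rangle$. In the egalitarian case take vectors with the single entry $\operatorname{rank}(r,h)+\operatorname{rank}(h,r)$.
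\end{proof}

The algorithm sees the weights only through sign queries. It can therefore also handle weights that are too long to fit in its working space.

\begin{theorem}\label{thm:binary}
Fix $\eps\in(0,1]$. Suppose that each acceptable pair of an \hr\ instance has an arbitrary integer weight written in binary, and that the whole input has length $Z$. A minimum weight stable matching can be found in $m^{O(1/\eps)}Z^{O(1)}$ time and $O(k^{1+\eps}\log^2m+\log Z)$ space.
\end{theorem}
\begin{proof}
Follow the proof of Theorem \ref{thm:main}(i) with $f(x)=w(M(x))$. A sign query now asks for the sign of $\sum_e\kappa_e|w(e)|$, where each $\kappa_e$ is an integer of absolute value $m^{O(1)}$ that can be recomputed when needed.

Let $J$ be the length of the longest weight. We process the $J$ bit positions starting from the least significant, and keep a signed carry $c$, initially $0$. At each position we add to $c$ the coefficients $\kappa_e$ for which $|w(e)|$ has a $1$ in that position. We set a flag if $c$ is now odd, and then replace $c$ by $\lfloor c/2\rfloor$. The carry always has absolute value $m^{O(1)}$. At the end the sum equals $2^Jc+c'$, where $0\le c'<2^J$, and $c'>0$ exactly when the flag has been set. So $c$ and the flag determine the sign, and the query takes $Z^{O(1)}$ time and $O(\log Z)$ additional space.
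\end{proof}

\section{Complexity of finding profile-based stable matchings in sublinear space}
\label{sec:hard}

Since the output is write-only, its length does not rule out an algorithm that uses far fewer than $n$ bits. In this section we show what such an algorithm would imply.

\begin{definition}
An instance of \textsc{rm-pair} consists of an instance of \smi\ and an acceptable pair. The question is whether some rank-maximal stable matching contains the pair. The problem \textsc{gen-pair} asks the same question for generous stable matchings.
\end{definition}

A \emph{monotone circuit} is a sequence of gates $1,\dots,N$, where gate $i$ is the AND or the OR of a set $I_i\subseteq\{1,\dots,i-1\}$ of earlier gates. An empty AND is the constant $1$ and an empty OR is the constant $0$. Let $z^*_i$ be the value of gate $i$. Goldschlager \cite{Gol77} proved that deciding whether $z^*_N=1$ is P-complete under logarithmic-space reductions.

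\begin{lemma}\label{lem:reduction}
From a monotone circuit with $N$ gates, one can construct in logarithmic space an instance of \smi\ with $5N$ men and $5N$ women, together with a pair $e$, such that the following holds. The instance has a unique rank-maximal stable matching, which is also its unique generous stable matching, and this matching contains $e$ if and only if $z^*_N=1$.
\end{lemma}
\begin{proof}
Define a digraph $H$ on the gates. For each $j\in I_i$, add the arc $i\to j$ if $i$ is an AND gate, and the arc $j\to i$ if $i$ is an OR gate. The arcs between a gate and earlier gates either all leave it or all enter it. So no gate can be the largest on a directed cycle, and $H$ is acyclic.

Call $z\in\{0,1\}^N$ \emph{closed} if $z_i\le z_j$ for every arc $i\to j$. The vector $z^*$ is closed. Let $\pi_i=1$ for an AND gate and $\pi_i=0$ for an OR gate. We claim that
\begin{equation}\label{eq:first}
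\text{if $z$ is closed and first differs from $z^*$ at gate $i$, then } z^*_i=\pi_i\ne z_i .
\end{equation}
Indeed, $z$ and $z^*$ agree on $I_i$. Since $z$ is closed, we get $z_i\le z_i^*$ for an AND gate and $z_i\ge z^*_i$ for an OR gate, which proves \eqref{eq:first}.

For each gate $i$ we create men $u_i,u_i'$ and women $v_i,v_i'$, called \emph{core} agents. Their lists are initially as follows, with the bracketed entries in increasing order of $j$.
\[
\begin{array}{ll@{\qquad\qquad}ll}
u_i: & v_i,\ \ [\,v_j: i\to j\,],\ \ v_i' & v_i: & u_i',\ \ [\,u_j: j\to i\,],\ \ u_i\\[2pt]
u_i': & v_i',\ \ v_i & v_i': & u_i,\ \ u_i'
\end{array}
\]
The \emph{marked} agent of gate $i$ is $v_i'$ for an AND gate and $u_i'$ for an OR gate. We also create $3N$ \emph{dummy} couples, each consisting of a man and a woman. We insert dummies, in index order, into each core list so that:
\begin{itemize}
\item the two core entries of the marked agent of gate $i$ have ranks $i$ and $3N+2-i$;
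\item the first and last core entries of every other core agent have ranks $N+1$ and $2N+1$.
\end{itemize}
This is possible because each bracket has at most $N-1$ entries and no list needs more than $3N$ dummies. A dummy ranks the other member of its couple first, followed by the core agents who list it. The construction needs only a constant number of counters.

We next determine the stable matchings. Each of them contains all of the dummy couples, and a dummy matched in this way is in no blocking pair. For $z\in\{0,1\}^N$, let $M_z$ consist of the dummy couples together with, for each $i$, the pairs
\[
(u_i,v_i),\ (u_i',v_i')\quad\text{if }z_i=0,\qquad\qquad (u_i,v_i'),\ (u_i',v_i)\quad\text{if }z_i=1 .
\]
In the first case both men have their first core entries, and in the second case both women do. So no pair within a gate blocks $M_z$. For an arc $i\to j$, the pair $(u_i,v_j)$ blocks $M_z$ exactly when $z_i=1$ and $z_j=0$. Hence $M_z$ is stable if and only if $z$ is closed.

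There are no other stable matchings. To see this, note that all stable matchings have the same size, by Lemmas \ref{lem:cutoffs} and \ref{lem:raise}, and so they all match every agent. Suppose that one of them contains $(u_i,v_j)$ for an arc $i\to j$. Then $u_j'$ must be matched to $v_j'$, and so $u_j$ is matched to $v_l$ for some arc $j\to l$. Repeating this argument gives an infinite walk in $H$, a contradiction.

Finally we compare profiles. The dummies contribute the same amount to every profile, and unmarked core agents contribute only at ranks $N+1$ and $2N+1$. In $M_z$, the marked agent of gate $i$ has rank $i$ if $z_i=\pi_i$, and rank $3N+2-i$ otherwise. Let $z\ne z^*$ be closed, with first difference at gate $i$. By \eqref{eq:first}, the profiles of $M_{z^*}$ and $M_z$ agree at ranks less than $i$, and $M_{z^*}$ has one more agent at rank $i$. They also agree at ranks greater than $3N+2-i$, and $M_{z^*}$ has one fewer agent at that rank. So $M_{z^*}$ is the unique rank-maximal and the unique generous stable matching. Take $e=(u_N,v_N')$.
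\end{proof}

\begin{theorem}\label{thm:pcomplete}
Both \textsc{rm-pair} and \textsc{gen-pair} are P-complete under logarithmic-space reductions.
\end{theorem}
\begin{proof}
Hardness follows from Lemma \ref{lem:reduction}. For membership of P, extend the weights of Corollary \ref{cor:rm} or \ref{cor:gen} by a last entry, equal to $-1$ on the given pair and $0$ elsewhere, and apply Theorem \ref{thm:main}(i).
\end{proof}

The number of agents in Lemma \ref{lem:reduction} is linear in the number of gates, so the reduction also preserves the space exponent. In the next theorem, a \emph{Boolean circuit} is a list, in topological order, of constant, NOT, AND and OR gates of fan-in at most $2$. The last gate is the output.

\begin{theorem}\label{thm:lower}
Let $0<\gamma<1$. Suppose that a deterministic algorithm finds a rank-maximal stable matching in every instance of \smi, using polynomial time and $O(n^{1-\gamma})$ space. Then Boolean circuits with $N$ gates can be evaluated in polynomial time and $O(N^{1-\gamma})$ space. The same holds with ``generous'' in place of ``rank-maximal''.
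\end{theorem}
\begin{proof}
Replace each gate by two gates, computing its negation and its value respectively. By De Morgan's laws this gives, in logarithmic space, a monotone circuit with $2N$ gates and the same output. Lemma \ref{lem:reduction} turns it into an instance with $n=10N$. We run the assumed algorithm on this instance without storing it, recomputing each input symbol when it is read. This costs $O(\log N)$ extra space and a polynomial factor in time. The circuit has value $1$ exactly when the algorithm outputs the pair $e$.
\end{proof}

Williams \cite{Wil25} showed that such circuits can be evaluated in $\sqrt N\,(\log N)^{O(1)}$ space, but his algorithm does not run in polynomial time. We know of no polynomial-time algorithm that uses $N^{1-\Omega(1)}$ space. If there is none, then for rank-maximal and generous stable matchings in \smi, the infimum of the exponents $c$ for which polynomial time and $O(n^c)$ space suffice is exactly $1$.

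\section{Conclusions and future work}
\label{sec:conc}

We have shown that rank-maximal, generous and egalitarian stable matchings in \smi\ can be found in polynomial time with $O(n^{1+\eps})$ bits of working space, for every fixed $\eps>0$. In \hr\ the space is governed by the number of hospitals, up to polylogarithmic factors. For the two profile-based criteria, a space exponent below $1$ would give the same improvement for the evaluation of arbitrary Boolean circuits.

Three questions remain. First, we obtain $O(n\log^2n)$ space only in quasi-polynomial time, and we do not know whether $n(\log n)^{O(1)}$ space and polynomial time can be achieved together. Secondly, we have not tried to optimise the exponents in Section \ref{sec:sfm}. A subroutine tailored to minimum cuts might give subquadratic space with a running time of practical interest. Thirdly, Lemma \ref{lem:reduction} relies on the lexicographic objective. It is open whether a similar reduction exists for egalitarian stable matchings.

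\begin{thebibliography}{99}
\small

\bibitem{AHS16} T.~Ajanthan, R.~Hartley and M.~Salzmann. Memory efficient max flow for multi-label submodular MRFs. In \emph{Proceedings of CVPR}, 2016.

\bibitem{AL16} E.~M. Azevedo and J.~D. Leshno. A supply and demand framework for two-sided matching markets. \emph{Journal of Political Economy}, 124, 2016.

\bibitem{BCT85} R.~E. Bixby, W.~H. Cunningham and D.~M. Topkis. The partial order of a polymatroid extreme point. \emph{Mathematics of Operations Research}, 10, 1985.

\bibitem{BZJ23} M.~Blanchard, J.~Zhang and P.~Jaillet. Memory-constrained algorithms for convex optimization. In \emph{Proceedings of NeurIPS}, 2023.

\bibitem{CKL22} L.~Chen, R.~Kyng, Y.~P. Liu, R.~Peng, M.~Probst Gutenberg and S.~Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. In \emph{Proceedings of FOCS}, 2022.

\bibitem{CFL14} S.~A. Cook, Y.~Filmus and D.~T.~M. L\^e. The complexity of the comparator circuit value problem. \emph{ACM Transactions on Computation Theory}, 6, 2014.

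\bibitem{CM19} F.~Cooper and D.~Manlove. Two-sided profile-based optimality in the stable marriage problem. arXiv:1905.06626, 2019.

\bibitem{CS26} G.~Cs\'aji and Z.~Sun. Maximally diverse stable matchings: optimizing arbitrary institutional objectives. arXiv:2604.27823, 2026.

\bibitem{DVZ18} D.~Dadush, L.~A. V\'egh and G.~Zambelli. Geometric rescaling algorithms for submodular function minimization. In \emph{Proceedings of SODA}, 2018. arXiv:1707.05065.

\bibitem{Edm70} J.~Edmonds. Submodular functions, matroids, and certain polyhedra. In \emph{Combinatorial Structures and their Applications}. Gordon and Breach, 1970.

\bibitem{Fed92} T.~Feder. A new fixed point approach for stable networks and stable marriages. \emph{Journal of Computer and System Sciences}, 45, 1992.

\bibitem{GS62} D.~Gale and L.~S. Shapley. College admissions and the stability of marriage. \emph{American Mathematical Monthly}, 69, 1962.

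\bibitem{Gar20} V.~K. Garg. Predicate detection to solve combinatorial optimization problems. In \emph{Proceedings of SPAA}, 2020.

\bibitem{Gol77} L.~M. Goldschlager. The monotone and planar circuit value problems are log space complete for P. \emph{SIGACT News}, 9, 1977.

\bibitem{GSS82} L.~M. Goldschlager, R.~A. Shaw and J.~Staples. The maximum flow problem is log space complete for P. \emph{Theoretical Computer Science}, 21, 1982.

\bibitem{GI89} D.~Gusfield and R.~W. Irving. \emph{The Stable Marriage Problem: Structure and Algorithms}. MIT Press, 1989.

\bibitem{HK12} E.~Hazan and S.~Kale. Online submodular minimization. \emph{Journal of Machine Learning Research}, 13, 2012.

\bibitem{INPVW13} T.~Imai, K.~Nakagawa, A.~Pavan, N.~V. Vinodchandran and O.~Watanabe. An $O(n^{1/2+\epsilon})$-space and polynomial-time algorithm for directed planar reachability. In \emph{Proceedings of CCC}, 2013.

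\bibitem{ILG87} R.~W. Irving, P.~Leather and D.~Gusfield. An efficient algorithm for the ``optimal'' stable marriage. \emph{Journal of the ACM}, 34, 1987.

\bibitem{IFF01} S.~Iwata, L.~Fleischer and S.~Fujishige. A combinatorial strongly polynomial algorithm for minimizing submodular functions. \emph{Journal of the ACM}, 48, 2001.

\bibitem{Lov83} L.~Lov\'asz. Submodular functions and convexity. In \emph{Mathematical Programming: The State of the Art}. Springer, 1983.

\bibitem{Sch00} A.~Schrijver. A combinatorial algorithm minimizing submodular functions in strongly polynomial time. \emph{Journal of Combinatorial Theory, Series B}, 80, 2000.

\bibitem{Sub94} A.~Subramanian. A new approach to stable matching problems. \emph{SIAM Journal on Computing}, 23, 1994.

\bibitem{Top78} D.~M. Topkis. Minimizing a submodular function on a lattice. \emph{Operations Research}, 26, 1978.

\bibitem{Wil25} R.~R. Williams. Simulating time with square-root space. In \emph{Proceedings of STOC}, 2025.

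\end{thebibliography}

\end{document}
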